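# Verbal Perception and Zipf's Law: a Sharp Criterion for Agreement Between Listeners in a Poisson Vocabulary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fumarola's model of verbal perception, a listener who hears a word moves to the nearest semantic state that the word describes. The model is analyzed here without the mean-field approximation, under three assumptions. The states described by word $w$ form a Poisson process in $\mathbb R^d$, sampled once and for all, whose density is the word's frequency $\nu_w$. The words of the text are drawn independently. The frequencies obey Zipf's law in the weak form $\nu_w=w^{-s+o(1)}$, with $1\le s<2$. It is proved that listeners who start from different contexts and hear the same text almost surely reach the same state if and only if $\sum_w\nu_w^{1-2/d}=\infty$. For a pure power law, this means $d\le 2s/(s-1)$. When the series converges, infinitely many readings of the text survive forever, and for almost every vocabulary the trajectory rescales to a nondegenerate Brownian motion. For a pure power law with $d<2s/(s-1)$, it rescales to a Lévy flight. No small parameter is needed.

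## I. INTRODUCTION

### A. Long words and context

Since the experiments of Baddeley, Thomson and Buchanan (1975), it has been known that the length of words affects how well a list of them is remembered. Fumarola (2016) traced this effect to the way words are understood. In his model, the listener occupies a point of a semantic space, and each word describes a set of points. On hearing a word, the listener jumps to the nearest point of its set. Long words are rarer and more specific, so they cause longer jumps.

Two ideas about the resulting trajectory support the theory:

1) It can be treated as a random walk. The recall formulas are derived by replacing each nearest-point map with an independent step of fixed length, for two classes of words.

2) A long word can override the context. Figure 6 of that paper shows two trajectories with different origins drawn into one region by a single word.

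Neither idea was proved. The second raises a question that comes before any theory of recall. If the meaning of a word depends on the state of the listener, why should two listeners ever understand a text in the same way?

### B. The difficulty of repeated words

A listener keeps the same vocabulary throughout a text. Frequent words recur all the time and send the trajectory back to states it has already visited. The trajectory is therefore a non-reversible walk in a random environment with strong disorder.

Such walks need not resemble their mean-field versions. A related nearest-neighbor walk on a fixed Poisson process can get trapped (Basdevant et al., 2026). The classical proofs of diffusion in isotropic environments require weak disorder (Bricmont and Kupiainen, 1991; Sznitman and Zeitouni, 2006). The non-perturbative method of Bolthausen, Sznitman and Zeitouni (2003) requires several coordinates that ignore the environment altogether. Neither condition holds here.

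### C. Coalescence in other random systems

Trajectories driven by a common short-range noise typically merge in spatial dimensions one and two, and can avoid each other in higher dimensions (Ferrari, Landim and Thorisson, 2004). Aldous (2018) proved merging for successive nearest-point maps in the plane, on a Poisson process that thins out exponentially in time.

The closest precedent comes from population genetics. Berestycki, Etheridge and Véber (2013, Lemma 5.3) showed that ancestral lineages merge in every dimension when the radii of reproduction events follow a power law of stable index between 1 and 2. The mechanism, capture by rare large events, is also the one at work below. Their events, however, are independent in time, whereas a vocabulary is reused forever.

### D. Zipf's law and the question of agreement

The frequency of the word of rank $w$ decays roughly as $w^{-s}$. Zipf's value is $s=1$ (Zipf, 1949). For rare words, fits to the largest corpora of five languages give values between 1.62 and 1.94 (Gerlach and Altmann, 2013).

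Can one tell from these frequencies whether listeners will come to agree? In this paper I show that one can, for Poisson vocabularies and independent words, in every dimension and for all $1\le s<2$.

Section II defines the model and states the results. Section III shows that long words cut the trajectory into nearly independent segments. Sections IV and V prove the two halves of the criterion. Section VI derives the scaling limits and a consequence for recall. The last section offers an interpretation.

## II. VERBAL PERCEPTION

### A. Structure of the vocabulary

Semantic space is $\mathbb R^d$, with $d\ge1$. The words $w=1,2,\dots$ have frequencies $\nu_w>0$ that sum to one. I assume throughout that

$$\nu_w=w^{-s+o(1)}\quad(w\to\infty),\qquad 1\le s<2. \tag{1}$$

The *vocabulary* $X=(X_w)$ consists of independent Poisson processes, $X_w$ having intensity $\nu_w$. Equivalently, each point of a unit Poisson process carries an independent word label. The identification of frequency with density is taken from Fumarola (2016, section II C). The Poisson law and the continuous space are my choices.

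Let $\xi_w(y)$ be the point of $X_w$ nearest to $y$. Ties are broken lexicographically, and almost surely none occurs along the trajectory from a given point. The *text* $W_1,W_2,\dots$ is i.i.d. with law $\nu$ and independent of $X$. A listener starting at $x_0$ follows

$$x_t=\xi_{W_t}(x_{t-1}).$$

Two starting states *agree* if their trajectories, for the same text and vocabulary, coincide from some time on. Probabilities refer to both text and vocabulary unless stated otherwise.

### B. Statement of the results

Define

$$\Sigma=\sum_w\nu_w^{\,1-2/d},\qquad \alpha=d\Big(1-\frac1s\Big).$$

**Theorem 1.** *Assume (1).*

*(a) If $\Sigma=\infty$, then almost surely every two starting states agree.*

*(b) If $\Sigma<\infty$, any two distinct starting states fail to agree with positive probability, and this probability tends to one as their distance grows. Almost surely there are infinitely many starting states no two of which agree.*

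If $\nu_w\sim Aw^{-s}$ with $1<s<2$, agreement is thus certain exactly when $d\le 2s/(s-1)$, the critical case included.

**Theorem 2.** *Assume (1) and fix $x_0$. For almost every vocabulary, the following limits hold in law with respect to the text, in the Skorokhod topology.*

*(a) If $\Sigma<\infty$, then $n^{-1/2}x_{\lfloor nt\rfloor}$ converges to an isotropic Brownian motion with a deterministic, strictly positive variance.*

*(b) If $\nu_w\sim Aw^{-s}$ with $1<s<2$ and $d<2s/(s-1)$, then $n^{-1/\alpha}x_{\lfloor nt\rfloor}$ converges to a nondegenerate isotropic $\alpha$-stable Lévy process.*

### C. Reaching distances

Put $\ell_w=\nu_w^{-1/d}\ge1$, and let $\omega$ be the volume of the unit ball. For fixed $y$, the jump $\xi_w(y)-y$ has the law of $\ell_w\zeta$, where $\zeta$ has density $e^{-\omega|z|^d}$. Thus $\ell_w$ is proportional to Fumarola's reaching distance, and $\xi_w(y)$ has density at most $\nu_w$. Write

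$$\mu=\mathbb E|\zeta|^2,\qquad f(L)=\sum_{\ell_w>L}\nu_w,\qquad v(L)=\sum_{\ell_w\le L}\nu_w\ell_w^2 .$$

Then $\Sigma=v(\infty)$, and (1) gives

$$f(L)=L^{-\alpha+o(1)},\qquad \#\{w:\ell_w\le L\}=L^{d-\alpha+o(1)}. \tag{2}$$

For $L\le L'\le L^2$ we also have

$$v(L')-v(L)\le L^{o(1)}\max\big(L^{2-\alpha},L'^{\,2-\alpha}\big),\qquad \Sigma-v(L)\ge L^2f(L). \tag{3}$$

The first bound follows by summing over dyadic ranges of $\ell_w$. The same summation shows that $\Sigma<\infty$ if $\alpha>2$, and that $v(L)\le L^{2-\alpha+o(1)}$ if $\alpha<2$. The second bound shows that $\Sigma=\infty$ if $\alpha<2$. Both cases can occur when $\alpha=2$.

The condition $s<2$ is equivalent to $d>2\alpha$. Set

$$\kappa=\frac{d-2\alpha}{2},\qquad \delta_0=\frac{\kappa}{10d},\qquad \lambda=(\log L)^2,\qquad \Lambda=L^{1+\delta},$$

where $0<\delta\le\delta_0$ is fixed and $L\to\infty$. A quantity, or an event, is *negligible* if it, or its probability, decays faster than every power of $L$. The positive constants $c,C$ may depend on $d$, $\nu$ and other fixed parameters, but not on starting states.

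### D. What a listener learns about the vocabulary

Two standard facts will be used repeatedly.

*Symmetry.* For a fixed sequence of words, the law of the increments does not depend on the starting point and is invariant under orthogonal maps. If the starting point is random but independent of the sets $X_w$ in use, the increments are independent of it.

*Resampling.* Call an evaluation of $\xi_w(y)$ a *query*. It reveals $X_w$ only in the closed ball of center $y$ and radius $|\xi_w(y)-y|$. A *history* is a finite sequence of queries and answers, each query being chosen from earlier answers and independent randomness. Let $E_w$ be the union of its balls for word $w$.

Given the history, the sets $X_w\setminus E_w$ are independent Poisson processes on the complements of the $E_w$. This is the strong Markov property for stopping sets (Zuyev, 1999). Filling each $E_w$ with new Poisson points therefore gives a vocabulary $X'$ independent of the history. Queries to $X'$ whose balls avoid the corresponding $E_w$ have the same answers in $X$.

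Finally, define

$$N(L)=\min\{t:\ell_{W_t}>L\},\qquad D(L)=x_{N(L)-1}-x_0,\qquad R(L)=\max_{t<N(L)}|x_t-x_0| .$$

**Lemma 1.** *Let $L\le L'\le L^2$. Outside a negligible event, $N(L')\le\lambda/f(L')$ and $|x_t-x_{t-1}|\le\lambda\ell_{W_t}$ for all $t<N(L')$. Moreover $\mathbb E R(L')^4\le L^C$.*

*Proof.* The first claim holds because $N(L')$ is geometric with parameter $f(L')$. Condition on the text, put $m=N(L')-1$, and let $\rho\ge1$. For each of the first $m$ words $w$, cover $B(x_0,m\rho L')$ by at most $C(mL')^d$ balls of radius $\rho\ell_w/2$. The probability that one of these balls misses its set $X_w$ is at most

$$Cm(mL')^d e^{-c\rho^d}.$$

Otherwise, by induction, step $t$ has length at most $\rho\ell_{W_t}$ for all $t\le m$, and $R(L')\le m\rho L'$. Taking $\rho=\lambda$ gives the second claim. Integrating over $\rho$, and then over $m$, gives the third. ∎

## III. SEGMENTS

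### A. The refreshed trajectory

Call a word *long* if $\ell_w>L$, and *short* otherwise. Let $T_1<T_2<\dots$ be the times of the long words, and put $T_0=0$. For $k\ge1$, *segment* $k$ consists of the long word at $T_k$ and the short words that follow it before $T_{k+1}$. Segment $0$ consists of the initial short words. This is Fumarola's segmentation, now applied at every scale $L$.

The *refreshed trajectory* $\tilde x$ starts at $x_0$ and hears the same text, but uses an independent copy of the vocabulary in each segment. In segment $k$, let $J_k$ be its jump under the long word, with $J_0=0$. Let $D_k$ and $R_k$ be its total and maximal displacements under the short words.

By symmetry, the pairs $(D_k,R_k)$ are i.i.d. copies of $(D(L),R(L))$, independent of the long words and their jumps. Given the text, all the $D_k$ and $J_k$ are independent and symmetric.

All repetitions within a segment are retained in $\tilde x$. Cutting a walk into pieces that see disjoint parts of the environment is an idea of Bolthausen, Sznitman and Zeitouni (2003). Here the cuts will succeed only with high probability, and only over a limited range of scales.

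### B. Decoupling by a long word

**Lemma 2.** *Consider a history of at most $n$ queries, in which each query to a word $w$ has radius at most $\lambda\ell_w$. Let a new segment, beginning with its long word, be heard from a point $y$ determined by the history. Given the history, its increments can be coupled with those produced by the same words in an independent vocabulary, so that they differ with probability at most*

$$Cn\lambda^dL^{-d}/f(L)$$

*plus a negligible term that does not depend on the history.*

*Proof.* Let the past queries have words $a_i$ and centers $z_i$, and let the new words be $u,b_1,b_2,\dots$. Run them in the resampled vocabulary $X'$, obtaining $y_0=\xi'_u(y)$ and $y_j=\xi'_{b_j}(y_{j-1})$. It suffices to bound the probability that a new ball meets an old ball of the same word.

Every long word has frequency below $L^{-d}$. Hence $u$ occurs in the history with probability at most $nL^{-d}/f(L)$.

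By Lemma 1, outside a negligible event the ball of each $b_j$ has radius at most $\lambda\ell_{b_j}$. It can then meet the $i$-th old ball, for the same word, only if

$$b_j=a_i\quad\text{and}\quad|y_{j-1}-z_i|\le2\lambda\ell_{a_i}.$$

Given the words, $y_{j-1}$ is $y_0$ plus an independent vector, so it has density at most $L^{-d}$. The second condition thus has probability at most $\omega(2\lambda)^dL^{-d}/\nu_{a_i}$. The expected number of $j$ with $b_j=a_i$ is at most $\nu_{a_i}/f(L)$. The frequency cancels in the product, and summing over $i$ completes the proof. ∎

**Lemma 3.** *The trajectories $x$ and $\tilde x$ can be coupled, with a common text, as follows. If $H$ is the number of segments before time $N(\Lambda)$ in which their increments differ, then $\mathbb P(H\ge1)\le L^{-\kappa}$ for large $L$, and $\{H>\lambda\}$ is negligible.*

*Proof.* Use the same segment $0$ for both. Generate each later pair of segments by the coupling constructed in Lemma 2, given the history of $x$. Conditionally on the past of both trajectories, the new true segment has its correct law and the new refreshed segment has a fixed law. Both marginals are therefore correct.

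Put $n_0=\lambda/f(\Lambda)$ and $M=\lceil\lambda f(L)/f(\Lambda)\rceil$. The number of segments before $N(\Lambda)$ is geometric with mean $f(L)/f(\Lambda)$. Outside a negligible event it is at most $M$, and by Lemma 1 the history preceding each of these segments satisfies the hypothesis of Lemma 2 with $n=n_0$.

Let $p$ be the bound of Lemma 2 for $n=n_0$. Among the first $M$ segments, the number of failures that follow such a history is dominated by a binomial variable with parameters $M$ and $p$. By (2),

$$Mp\le L^{2\alpha(1+\delta)-d+o(1)}\le L^{-3\kappa/2}.$$

The probability of at least $k$ failures is at most $(Mp)^k$, which gives both claims. ∎

### C. The size of a segment

Lemma 3 says nothing about the motion inside a segment, where the disorder is strong. We control it by comparing neighboring scales. Put $V(L)=\mathbb E|D(L)|^2$ and

$$\gamma=\inf\big\{g\ge1:\{R(L)>L^g\}\text{ is negligible}\big\},\qquad \beta=\max\Big(1,\ \limsup_{L\to\infty}\frac{\log V(L)}{2\log L}\Big).$$

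Lemma 1 gives $\gamma\le1+\alpha$. By its moment bound and the Cauchy–Schwarz inequality, negligible events contribute negligibly to second moments. In particular $\beta\le\gamma$.

**Lemma 4.** *For every $\varepsilon>0$, outside a negligible event,*

$$\max_{t<N(\Lambda)}\big(|x_t-x_0|+|\tilde x_t-x_0|\big)\le L^{\varepsilon}\big(L^{\beta+\delta\alpha/2}+L^\gamma+\Lambda\big). \tag{4}$$

*Furthermore $\beta=\gamma\le\max(1,\alpha/2)$.*

*Proof.* Fix $g>\gamma$, and keep $n_0$ and $M=L^{\delta\alpha+o(1)}$ as above. Let $J_k^*$ equal $J_k$ if its word has $\ell_w\le\Lambda$, and $0$ otherwise. Outside a negligible event, $R_k\le L^g$ and $|J_k^*|\le\lambda\Lambda$ for all $k\le M$.

Truncate $D_k$ and $J_k^*$ at these levels, which preserves their symmetry. By (2) and (3), the total variance of the truncated terms is at most

$$CM\Big(V(L)+\frac{v(\Lambda)-v(L)}{f(L)}\Big)\le L^{o(1)}\big(L^{2\beta+\delta\alpha}+\Lambda^2\big).$$

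For independent centered vectors bounded by $b$, with total variance $\sigma^2$, Bernstein's maximal inequality bounds all partial sums by $\lambda(\sigma+b)$, except with probability $Ce^{-c\lambda}$. An incomplete segment adds at most $R_k$. Taking $g$ close to $\gamma$ proves the bound for $\tilde x$.

For $x$, we need the same bound $L^g$ on the displacement under the short words of each true segment. For segment $0$ it holds by the definition of $\gamma$. In a later segment, the short words are heard from a point of

$$\Pi=\bigcup_{\ell_u>L}X_u .$$

Outside a negligible event, this point lies within distance $n_0\lambda\Lambda$ of $x_0$.

The process $\Pi$ has intensity at most one, and is independent of the text and of the sets $X_w$ of short words. Count the pairs consisting of an index $k\le M$ and a point of $\Pi\cap B(x_0,n_0\lambda\Lambda)$ from which the short words of segment $k$ lead farther than $L^g$. Their expected number is at most

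$$M\,\omega\,(n_0\lambda\Lambda)^d\;\mathbb P\big(R(L)>L^g\big),$$

which is negligible. Lemmas 1 and 3 now give $|x_t-\tilde x_t|\le2\lambda(L^g+\lambda\Lambda)$ for all $t<N(\Lambda)$, outside a negligible event. This proves (4).

Since (4) bounds $R(L^{1+\delta})$, it implies

$$(1+\delta)\gamma\le\max\big(\beta+\delta\alpha/2,\ \gamma,\ 1+\delta\big).$$

If $\gamma=1$, then $\beta=1$ and we are done. Otherwise $(1+\delta)\gamma\le\beta+\delta\alpha/2$ for all $\delta\le\delta_0$. Letting $\delta\to0$ gives $\gamma=\beta$, and the same inequality then gives $\gamma\le\alpha/2$. ∎

### D. The effective diffusion constant

The quantity $S(L)=f(L)V(L)$ is the variance that short words produce per unit time. If all steps were independent, it would equal $\mu v(L)$.

**Lemma 5.**

*(i) If $\alpha<2$, then $S(L)\le L^{2-\alpha+o(1)}$.*

*(ii) If $\alpha\ge2$, then $U(L):=S(L)-\mu v(L)$ has a finite limit.*

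*(iii) If $\Sigma<\infty$, then $S(L)$ has a strictly positive limit $S_\infty$.*

*Proof.* Part (i) follows from $\beta=1$.

For (ii), take $\delta=\delta_0$ and $L'\in[L,\Lambda]$. Write $N(L')=T_K$ and $\tilde D=\sum_{k<K}(D_k+J_k)$. The index $K$ has mean $f(L)/f(L')$ and is independent of the $D_k$. A word with $L<\ell_w\le L'$ occurs on average $\nu_w/f(L')$ times before $N(L')$. Hence

$$f(L')\,\mathbb E|\tilde D|^2=S(L)+\mu\big(v(L')-v(L)\big).$$

By Lemma 3, $\tilde D=D(L')$ except with probability $L^{-\kappa}$. By (4), both vectors have norm at most $L^{\gamma+\kappa/5}$ outside a negligible event, and both have polynomially bounded fourth moments. Their second moments therefore differ by $O(L^{2\gamma-3\kappa/5})$. Multiplying by $f(L')\le f(L)$ gives, for large $L$ and uniformly in $L'\in[L,\Lambda]$,

$$|U(L')-U(L)|\le L^{\theta},\qquad \theta:=2\gamma-\alpha-\kappa/2\le-\kappa/2 .$$

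Summing over the scales $L^{(1+\delta)^j}$ shows that $U$ has a limit $U_\infty$, with $|U(L)-U_\infty|\le CL^\theta$.

For (iii), we have $\alpha\ge2$, so $S_\infty=U_\infty+\mu\Sigma$ exists. Suppose it is zero. Then

$$S(L)+\mu\big(\Sigma-v(L)\big)=U(L)-U_\infty\le CL^\theta ,$$

and both terms on the left are nonnegative. The bound on the first gives $V(L)\le L^{2\gamma-\kappa/2+o(1)}$. The bound on the second gives $2\le2\gamma-\kappa/2$, by (2) and (3). Thus $\beta\le\gamma-\kappa/4$, contradicting Lemma 4. ∎

### E. Texts of a given length

When $\alpha>0$, the following scale is suited to a text of length of order $n$:

$$\delta=\delta_0,\qquad\eta=\delta/4,\qquad L=n^{(1-\eta)/\alpha}. \tag{5}$$

It gives $nf(L)=n^{\eta+o(1)}$ and $\Lambda^\alpha\ge n^{1+\delta/2}$. By (2) and Lemmas 1 and 3, for each fixed $\tau$ the event

$$N(\Lambda)>\tau n,\quad\text{and}\quad x_t=\tilde x_t,\ \ |x_t-x_{t-1}|\le\lambda\ell_{W_t}\ \text{ for all }t\le\tau n, \tag{6}$$

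has probability $1-O(n^{-c})$.

## IV. AGREEMENT

In this section $\Sigma=\infty$. Hence $\alpha\le2$ and $\gamma=1$.

### A. How far listeners can drift

Define

$$h(a)=\sum_w\nu_w\min\big(1,\ell_w^2/a^2\big)=f(a)+v(a)/a^2 .$$

This function is continuous and nonincreasing, from $1$ to $0$. The function $a^2h(a)$ is nondecreasing and tends to $\Sigma=\infty$.

**Lemma 6.** *As $a\to\infty$, uniformly in $n$, we have $\mathbb P(|x_n-x_0|>a)\le Cnh(a)+o(1)$.*

*Proof.* We may assume $nh(a)\le1$, so that $n$ is at most a power of $a$. Take $\delta=\delta_0$ and $\Lambda=a$. Except with probability $nf(a)+L^{-\kappa}$, we have $N(a)>n$ and $x_n=\tilde x_n$. On this event,

$$|x_n-x_0|\le\Big|\sum_{k:\,T_k\le n}(D_k+J_k^*)\Big|+2\max_{k\le n}R_k .$$

Since $\gamma=1$, the last term is below $a/2$ outside a negligible event.

The terms of the sum are orthogonal given the text, and $\{T_k\le n\}$ is independent of $D_k$. The second moment of the sum is therefore at most

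$$V(L)+nS(L)+n\mu v(a).$$

Here $V(L)=o(a^2)$. Also $S(L)\le Ca^2h(a)$. For $\alpha<2$, this follows from Lemma 5(i) and $a^2f(a)=a^{2-\alpha+o(1)}$. For $\alpha=2$, it follows from Lemma 5(ii). Chebyshev's inequality completes the proof. ∎

### B. Capture by a long word

We first show that

$$\sum_w\frac{\nu_w}{h(\ell_w)}=\infty. \tag{7}$$

Series of this type are familiar from sums with infinite mean (Erickson, 1973). For every $a$,

$$1=\sum_w\nu_w\,\frac{\min(1,\ell_w^2/a^2)}{h(a)} .$$

By the two monotonicity properties of $h$, each fraction is at most $1/h(\ell_w)$. Each tends to zero as $a\to\infty$, because $a^2h(a)\to\infty$. If (7) failed, dominated convergence would give $1=0$.

*Proof of Theorem 1(a).* Fix two starting states, with trajectories $x$ and $x'$, and let $\pi$ be the probability that they never agree. Fix $\varepsilon\in(0,1)$ and choose $a_n$ with $h(a_n)=\varepsilon/n$. We have $a_n<\ell_w$ whenever $n<\varepsilon/h(\ell_w)$, so (7) gives

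$$\sum_nf(a_n)\ge\sum_w\nu_w\Big(\frac{\varepsilon}{h(\ell_w)}-1\Big)=\infty. \tag{8}$$

Let $A_n$ be the event that $|x_n-x_n'|\le3a_n$ and $N(a_n)>n$. By Lemma 6, $\mathbb P(A_n^c)\le C\varepsilon+o(1)$, with $C$ independent of $\varepsilon$.

Condition on the first $n$ words and on their entire sets $X_{W_1},\dots,X_{W_n}$. On $A_n$, no word with $\ell_w>a_n$ has been heard, so the set of any such word is still an independent Poisson process. With probability $c=\omega e^{-8^d\omega}$, it has exactly one point in $B(x_n,8\ell_w)$, and this point lies in $B(x_n,\ell_w)$. In that case $\xi_w(x_n)=\xi_w(x_n')$. Hence

$$\mathbb P\big(x_n\ne x_n',\ x_{n+1}=x'_{n+1}\big)\ge c\,f(a_n)\big(\pi-C\varepsilon-o(1)\big).$$

The events on the left are disjoint, so (8) forces $\pi\le C\varepsilon$. Thus $\pi=0$.

Almost surely, then, all rational starting points agree. The first word sends any starting point to a point of $X_{W_1}$, which is also the image of a rational point. Therefore all starting points agree. ∎

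## V. DISAGREEMENT

In this section $\Sigma<\infty$. Hence $\alpha\ge2$ and, since $d>2\alpha$, we have $d\ge5$.

### A. Reduction to two vocabularies

Let two listeners hear the same text in *independent* vocabularies. Say that step $i$ of the first and step $j$ of the second make a *contact* if $W_i=W_j$ and their query balls intersect. Then

$$\mathbb P(x_0\text{ and }x_0'\text{ agree})\le\mathbb P(\text{a contact occurs}). \tag{9}$$

To see this, fix the text, run the first listener for $n$ steps in $X$, and run the second in the resampled vocabulary $X'$. If there is no contact up to time $n$, the second trajectory is also the trajectory of $x_0'$ in $X$. It has not met the first, since $x_t=x_t'$ would be a contact. Letting $n\to\infty$ proves (9).

We now use the scale (5). Given the text, apply the coupling of Lemma 3 independently to the two listeners, and put $Z_t=\tilde x_t-\tilde x_t'$.

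### B. Spread of the separation

**Lemma 7.** *Let $r_0=n^{1/2-9\eta/20}$. For large $n$, all $t\ge n$ and all $r\ge r_0$,*

$$\mathbb P(|Z_t|\le r)\le C\big(r/\sqrt n\big)^d .$$

*Proof.* Put $m=\lfloor nf(L)/2\rfloor$. By Chernoff's bound the event $T_m>n$ is negligible, so its probability can be absorbed into the right-hand side.

Given a text with $T_m\le n$, the vector $Z_t$ contains the independent summands $D_k-D_k'$ for $k<m$. Their conditional characteristic functions are $\phi_k(u)^2$, where $\phi_k(u)=\mathbb E[e^{iu\cdot D_k}\mid\text{text}]$ is real. As functions of the text, the $\phi_k$ are i.i.d.

Esseen's inequality (Esseen, 1968) states that every random vector $Z$ satisfies

$$\mathbb P(|Z|\le r)\le Cr^d\int_{|u|\le1/r}\big|\mathbb Ee^{iu\cdot Z}\big|\,du .$$

Applying it given the text and averaging, we obtain

$$\mathbb P(|Z_t|\le r,\ T_m\le n)\le Cr^d\int_{|u|\le1/r}\big(\mathbb E\phi_0(u)^2\big)^m\,du .$$

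Since $L^\gamma\le n^{1/2-\eta/2}$, the event $|D_0-D_0'|>r_0$ is negligible. By isotropy, $\mathbb E\,(u\cdot(D_0-D_0'))^2=2|u|^2V(L)/d$. Thus, for $|u|\le1/r_0$,

$$1-\mathbb E\phi_0(u)^2=\mathbb E\big[1-\cos\big(u\cdot(D_0-D_0')\big)\big]\ge c|u|^2V(L).$$

Lemma 5(iii) gives $mV(L)\ge cn$. The integral is therefore at most $\int e^{-cn|u|^2}du\le Cn^{-d/2}$. ∎

### C. Counting contacts

*Proof of Theorem 1(b).* Let $I_n$ be the event that a contact occurs with $n<\max(i,j)\le2n$. At a cost $O(n^{-c})$, we may assume that $T_1\le n$ and that (6) holds for both listeners with $\tau=2$. It then suffices to count contacts of the refreshed trajectories in which both radii are at most $\lambda\ell_w$.

Given a text with $T_1\le n$, each refreshed position at a time $t\ge n$ contains the independent summand $J_1$ or $J_1'$. It therefore has density at most $L^{-d}$. Put $L_1=n^{(1-2\eta)/\alpha}$. There are three types of contact.

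1) *Different times, $i\ne j$.* For each such pair, the density bound gives a probability at most

$$\sum_w\nu_w^2\;\omega(2\lambda\ell_w)^dL^{-d}=\omega(2\lambda)^dL^{-d},$$

because $\nu_w\ell_w^d=1$. Since $n\le\Lambda^\alpha$, the sum over pairs is at most $L^{2\alpha(1+\delta)-d+o(1)}\le L^{-\kappa}$.

2) *Equal times, with $\ell_{W_i}\le L_1$.* The density bound and (2) give a total of at most

$$Cn\lambda^dL^{-d}\,\#\{w:\ell_w\le L_1\}=n^{\eta(2-d/\alpha)+o(1)} .$$

The exponent is negative because $d>2\alpha$.

3) *Equal times, with $\ell_{W_i}>L_1$.* If $W_i$ is short, a contact requires $|Z_{i-1}|\le2\lambda L\le r_0$. If $W_i=w$ is long, the two jumps are $\ell_w\zeta$ and $\ell_w\zeta'$, and a contact requires $|Z_{i-1}|\le\ell_w(|\zeta|+|\zeta'|)$. The variables $W_i,\zeta,\zeta'$ are independent of $Z_{i-1}$, and $\zeta$ has all moments. By Lemma 7, the total is at most

$$Cnf(L_1)\Big(\frac{r_0}{\sqrt n}\Big)^d+Cn\sum_w\nu_w\min\Big(1,\Big(\frac{\ell_w}{\sqrt n}\Big)^d\Big).$$

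The first term is $n^{2\eta-9\eta d/20+o(1)}$, and its exponent is negative because $d\ge5$.

Altogether, uniformly in the starting states,

$$\mathbb P(I_n)\le Cn^{-c}+Cn\sum_w\nu_w\min\big(1,(\ell_w/\sqrt n)^d\big). \tag{10}$$

Sum over $n=1,2,4,\dots$. Since $d>2$, the contribution of word $w$ is at most $C\nu_w\ell_w^2$. The bounds (10) thus have a finite sum, at most $C+C\Sigma$.

For fixed $n$, the balls queried up to time $2n$ lie within a finite distance of their listener's starting point, and the law of this distance does not depend on that point. Hence $\mathbb P(I_n)\to0$ as $|x_0-x_0'|\to\infty$, and the same holds for a contact at $i=j=1$. By dominated convergence and (9),

$$\mathbb P(x_0\text{ and }x_0'\text{ agree})\to0\qquad\text{as }|x_0-x_0'|\to\infty. \tag{11}$$

Suppose that $x_0$ and $x_0+z$ agreed almost surely for some $z\ne0$. By translation invariance and transitivity, so would $x_0$ and $x_0+kz$ for every $k$, contradicting (11).

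Finally, by (11), $k$ widely separated points disagree pairwise with probability arbitrarily close to one. The number of agreement classes is therefore almost surely at least $k$, for every $k$. ∎

## VI. BEYOND THE MEAN FIELD

We now prove Theorem 2. Use the scale (5), put $b_n=n^{1/\min(\alpha,2)}$, and let $Y^n(t)=(x_{\lfloor nt\rfloor}-x_0)/b_n$ for $t$ in a fixed interval $[0,\tau]$.

### A. Averaging over vocabularies

By Lemma 4, $L^\gamma\le b_n^{1-\eta}$. Outside a negligible event, all $R_k$ with $k\le\tau n$ are therefore at most $b_nn^{-c}$. By (6), with probability $1-O(n^{-c})$, the path $Y^n$ is uniformly within $O(n^{-c})$ of

$$\frac1{b_n}\sum_{k:\,T_k\le nt}D_k+\frac1{b_n}\sum_{k:\,T_k\le nt}J_k. \tag{12}$$

In case (a), the second term is a martingale with variance at most $\tau\mu(\Sigma-v(L))\to0$. It vanishes uniformly in probability by Doob's inequality.

In the first term, the number of summands is $(t+o(1))\,nf(L)$, uniformly in probability. The $D_k$ are i.i.d. and isotropic, and satisfy Lindeberg's condition by the bound on $R_k$. Moreover $f(L)V(L)\to S_\infty>0$. Donsker's theorem for triangular arrays gives a Brownian limit with variance $S_\infty/d$ per coordinate.

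In case (b), the first term is a martingale given the text. By Lemma 5(i), its second moment is at most

$$\frac{V(L)+\tau nS(L)}{b_n^2}\le n^{-\eta(2-\alpha)/\alpha+o(1)},$$

so it vanishes uniformly in probability.

To the second term, add an independent jump $\ell_{W_i}\zeta_i/b_n$ for each short word. This adds a variance at most $\tau n\mu v(L)/b_n^2\to0$, and produces a rescaled sum of i.i.d. isotropic vectors $\ell_{W_i}\zeta_i$. For a pure power law, $r^\alpha f(r)$ has a positive limit. By dominated convergence, so does $r^\alpha\,\mathbb P(\ell_{W_1}|\zeta_1|>r)$. The functional stable limit theorem gives the stated limit.

### B. A single vocabulary

To fix the vocabulary, we use the two-walker variance method of Bolthausen and Sznitman (2002). Let $F$ be bounded and Lipschitz for the Skorokhod metric on $[0,\tau]$, and hence for the uniform metric. Let $Y^n$ and $Y'^n$ come from independent texts in the same vocabulary. Then

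$$\operatorname{Var}\,\mathbb E[F(Y^n)\mid X]=\operatorname{Cov}\big(F(Y^n),F(Y'^n)\big).$$

Run the first listener until its time $N(\Lambda)-1$, and then run segment $0$ of the second. Starting from this history, couple the later segments of the second listener as in Lemma 3. The only change is that $n_0$ doubles.

Let $\hat Y$ be the resulting rescaled refreshed path, with the increments of segment $0$ set to zero. It is independent of the stopped first trajectory. With probability $1-O(n^{-c})$, that stopped trajectory covers the whole time interval, and $Y'^n$ is uniformly within $O(n^{-c})$ of $\hat Y$. The covariance is therefore $O(n^{-c})$.

Apply the Borel–Cantelli lemma to a countable convergence-determining family of functions $F$, for each integer $\tau$. For almost every vocabulary, this gives convergence along $n=2^j$.

For general $n=\rho\,2^j$ with $1\le\rho<2$,

$$Y^n(t)=\rho^{-1/\min(\alpha,2)}\,Y^{2^j}(\rho t).$$

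The limit process is invariant under this rescaling. Every subsequence along which $\rho$ converges therefore has the same limit, and Theorem 2 follows. ∎

### C. Consequence for recall

In Fumarola's theory, a memory is retrieved when a searching random walk finds it. For $d\ge3$, a Brownian search finds a unit ball at distance $r$ with probability $p^{\rm retrieval}(r)=\min(1,r^{2-d})$. The limits in Theorem 2 have no atom at the origin at time one, which gives the following.

**Corollary.** *Let $d\ge3$, and assume either case of Theorem 2. For almost every vocabulary,*

$$n^{(d-2)/\min(\alpha,2)}\;p^{\rm retrieval}\big(|x_n-x_0|\big)$$

*converges in law to a positive, finite random variable.*

In case (a), the typical probability of retrieval across a lag $n$ decays with the mean-field exponent $(d-2)/2$, and the word frequencies affect only the prefactor. In case (b), long words change the exponent itself. The heavier their tail, the faster retrieval decays.

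## VII. INTERPRETATION AND CONCLUSIONS

I have shown that, for a fixed Poisson vocabulary with Zipf exponent $1\le s<2$ and a text of independent words, one series decides whether the text eventually determines the listener's state.

The series is the mean square of the reaching distance. Ordinary words push two listeners apart, while a word whose reaching distance exceeds their separation can reunite them. When the series diverges, such words keep arriving in time. When it converges, the listeners can outrun them, and the initial context is never forgotten. Only the tail of the frequency distribution enters the criterion, although the frequent words make up almost all of the text.

The same words affect memory. For a pure power law with $3\le d<2s/(s-1)$, long words guarantee agreement, and they also make retrieval across a long lag decay faster than the mean-field theory predicts.

Above the critical dimension $2s/(s-1)$, independent words are not enough to force a common reading. The tail exponent $s=1.77$ fitted for English puts this dimension at about $4.6$. That number is a property of an idealized model and of infinitely long texts.

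Several questions are left open:

1. The range $s\ge2$, where the estimate of Lemma 3 is no longer small. The series suggests transitions at $s=3$ for $d=3$ and at $s=2$ for $d=4$, but the present proof does not reach them.
2. Clustered sets $X_w$. A Poisson vocabulary captures the rarity of long words, but not the additional localization that Fumarola attributes to them.
3. Texts produced by a speaker who moves in the same semantic space, so that successive words are correlated.
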